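# A linear time-optimal problem without optimal synthesis

Claude

*Autonomous unpublished manuscript*

**Abstract:** We construct a finite-dimensional controllable linear system whose control set is a strictly convex compact neighbourhood of zero and whose minimum time problem has no optimal synthesis. Every state is steered to the origin by a unique optimal control, and the minimum time function is continuous. Nevertheless, every feedback that generates the optimal trajectories also generates a periodic trajectory avoiding the origin. This holds for Carathéodory and for contingent solutions, even if the feedback is set-valued and time-dependent. Synthesis also fails for some systems whose control set is symmetric and arbitrarily close to a Euclidean ball. For subanalytic convex compact neighbourhoods of zero, a set-valued Carathéodory synthesis exists.

**Keywords:** optimal synthesis, linear time-optimal control, Mayer problem, differential inclusion, contingent solution, Cantor function.

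## 1. Introduction

Consider the problem of steering the system

$$x'=Ax+Bu,\qquad x\in\mathbf R^d,\quad u\in U\subset\mathbf R^{d'}, \tag{1}$$

to the origin in the least time $T(x)$, under the classical assumptions

$$\begin{cases} (A,B)\text{ is controllable and }B\text{ is injective},\\ U\text{ is convex and compact, and }0\in\operatorname{Int}U.\end{cases} \tag{2}$$

The synthesis problem asks for a map $G$ such that the inclusion

$$x'\in G(t,x) \tag{3}$$

has an optimal solution from every controllable initial state and has only optimal solutions. When $U$ is strictly convex, optimal controls are unique and the maximum principle characterizes them. One may then expect to obtain a synthesis by applying at each state the initial value of its optimal control.

For Mayer problems with a locally Lipschitz value function, Frankowska (1989) obtained a synthesis from directional derivatives; see also Berkovitz (1989). Frankowska (2005) went beyond the Lipschitz case by using superdifferentials, and considered both absolutely continuous and contingent solutions. Her sufficiency arguments need superdifferentials to exist along the trajectory. This leads to the question whether some other inclusion works when they do not. Problem (1) is the basic test case, since $T$ is continuous but in general not Lipschitz.

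For normal linear systems with a polyhedral control set, Brunovský (1978) proved the existence of a regular synthesis. Solutions of the closed-loop equation were studied by Brunovský (1974), Brunovský and Mirică (1975) and Hájek (1979). Colombo, Nguyen and Nguyen (2014) showed, for normal systems with box constraints, that the derivative of $T$ has no Cantor part. On the negative side, Piccoli and Sussmann (2000, Example 5.3) found a control problem whose optimal closed-loop equation has additional, non-optimal solutions. Such examples motivate other notions of solution (Marigo and Piccoli, 2002) and nearly optimal feedbacks (Ancona and Bressan, 2007). To our knowledge, the existence of a synthesis under (2) alone has remained undecided.

We show that it can fail. There is a system satisfying (2), with $U$ strictly convex and $T$ finite everywhere, for which **every inclusion (3) that generates the optimal trajectories also has a periodic solution avoiding the origin** (Theorem 5.1). Thus the time-optimal feedback of a linear system need not even be stabilizing. The periodic solution has the form

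$$z(t)=x_{\tau(t)}(t),$$

where $x_c$ is an optimal trajectory arriving at the origin at time $c$, and $\tau$ is a Cantor staircase. The function $T(z(t))$ decreases at unit rate almost everywhere and recovers, continuously, on a null set of times.

Synthesis can also fail when $U$ is the unit ball of a strictly convex norm arbitrarily close to the Euclidean one (Theorem 5.2). In contrast, a Carathéodory synthesis exists under (2) whenever $U$ is subanalytic (Theorem 5.3). Our examples have very large dimension. We do not treat sample-and-hold solutions or feedbacks with memory.

The underlying phenomenon resembles the function of Whitney (1935) that is not constant on an arc of critical points. To realize it in finite dimension we use the quasi-helices of Kahane (1981) and the device, familiar from Assouad (1983), of letting widely separated scales share a coordinate.

Section 2 contains definitions and three tools. Section 3 constructs a family of functions of one variable, from which Section 4 builds the control system. The results on synthesis are proved in Section 5.

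## 2. Preliminaries

Under (2) the set $\mathcal R=\{T<\infty\}$ is open, $T$ is continuous on it and optimal controls exist. They are unique if $U$ is strictly convex. If the spectrum of $A$ lies on the imaginary axis, then $\mathcal R=\mathbf R^d$. For these facts see Lee and Markus (1967) and Hermes and LaSalle (1969).

Along a trajectory $z$ of (1) in $\mathcal R$, the function $t+T(z(t))$ is nondecreasing. We call $z$ *optimal* if this function is constant. The closed Euclidean unit ball is denoted by $\mathbb B$, and $a^+=\max(a,0)$.

A *Carathéodory solution* of (3) is an absolutely continuous arc satisfying (3) almost everywhere. Following Frankowska (2005), a *contingent solution* is a continuous arc $z$ such that, at every interior time $t$, some cluster point of $(z(t+h)-z(t))/h$ as $h\to0+$ belongs to $G(t,z(t))$.

**Definition 2.1** *Fix one of these two notions of solution. A set-valued map $G$ is* complete *if, for all $t_0\in\mathbf R$ and $x_0\in\mathcal R\setminus\{0\}$, at least one optimal trajectory from $(t_0,x_0)$ to the origin solves (3). It is an* optimal synthesis *if, in addition, all solutions of (3) in $\mathcal R\setminus\{0\}$ are optimal trajectories.*

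No regularity is required of $G$. Filippov and Krasovskii solutions of a feedback equation are Carathéodory solutions of an inclusion, so they are covered as well.

We first recall the sufficiency of the maximum principle.

**Proposition 2.1** *Assume (2) and that $U$ is strictly convex. Let $c\in\mathbf R$ and $p\in\mathbf R^d$ be such that $u\mapsto\langle p,e^{-sA}Bu\rangle$ is nonzero for every $s<c$, and let $\bar u(s)$ maximize it on $U$. Let $x$ be the trajectory on $]-\infty,c]$ with control $\bar u$ and $x(c)=0$. Then $x$ is $C^1$ on $]-\infty,c[$. For every $t<c$ we have $T(x(t))=c-t$, and $x|_{[t,c]}$ is the only optimal trajectory from $(t,x(t))$ to the origin.*

*Proof.* The maximizer is unique, hence continuous in $s$. It is nonzero because $0\in\operatorname{Int}U$. Suppose that a control $u$ steers $(t,x(t))$ to the origin at a time $c'\le c$, and extend it by zero. Then

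$$\int_t^c\langle p,e^{-sA}B(\bar u(s)-u(s))\rangle\,ds=0 .$$

The integrand is nonnegative, so $u=\bar u$ almost everywhere and $c'=c$. ∎

The next lemma is close to a dual form of the interpolation theorem for $C^1$ convex bodies of Azagra and Mudarra (2017). We give a direct proof.

**Lemma 2.1** *Let $\Gamma$ be a compact subset of a Euclidean space and $\Xi$ a compact set of linear functionals. Suppose that each $\xi\in\Xi$ has maximum $1$ on $\Gamma$ and attains it at exactly one point. Let $\theta>1$ exceed the norms of all elements of $\Gamma$ and $\Xi$. Then there is a strictly convex compact set $U\supset\Gamma$ such that $\theta^{-1}\mathbb B\subset U\subset\theta\mathbb B$ and $\xi\le1$ on $U$ for all $\xi\in\Xi$.*

*Proof.* Let $N_0$ be the gauge of $K=\operatorname{co}(\Gamma\cup\theta^{-1}\mathbb B)$, and let $N_1(u)=\max\{|u|/\theta,\max_{\xi\in\Xi}\xi(u)\}$. Then $N_1\le N_0$. Choose a sequence $(\lambda_i)_{i\ge2}$ dense in the polar of $K$ and put

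$$N_i=\max(N_1,\lambda_i)\quad(i\ge2),\qquad N=\Big(\sum_{i\ge0}2^{-i-1}N_i^2\Big)^{1/2}.$$

The function $N$ is sublinear and $N_1\le N\le N_0$. It remains to show that $U=\{N\le1\}$ is strictly convex.

Suppose that $N=1$ on a nondegenerate segment $S$ with midpoint $w$. Each $N_i^2$ is convex, hence affine on $S$. Since $N_i$ is itself convex, it is constant on $S$.

If $N_1(w)<N_0(w)$, some $\lambda_i$ is nonconstant on $S$ and satisfies $\lambda_i(w)>N_1(w)$. Then $N_i$ is nonconstant on $S$, which is impossible. Hence $N_0=N_1=1$ on $S$. So $S\subset K$ and $|w|<\theta$, and therefore $\xi(w)=1$ for some $\xi\in\Xi$. It follows that $S\subset K\cap\{\xi=1\}$. This set is a single point, a contradiction. ∎

**Lemma 2.2** (Kahane, 1981) *For every $\zeta\in\,]0,1[$ there is a continuous map $\Psi$ from $\mathbf R$ to a finite-dimensional Euclidean space such that*

$$\big|\,|\Psi(a)-\Psi(b)|^2-|a-b|\,\big|\le\zeta|a-b|\qquad\text{for all }a,b.$$

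*Proof.* For $y>0$ let $f(y)=|e^{iy}-1|^2/y\le\min(y,4/y)$, and let $J=\int_{\mathbf R}f(e^t)\,dt$. Fix $\lambda>1$ so close to $1$ that the Riemann sums $\log\lambda\sum_{l\in\mathbf Z}f(\lambda^l\Delta)$ are within $\zeta J/2$ of $J$ for all $\Delta>0$. Define $\Psi:\mathbf R\to\mathbf C^N$ by

$$\Psi_p(a)=\Big(\frac{\log\lambda}{J}\Big)^{1/2}\sum_{l\equiv p\ (\mathrm{mod}\ N)}\lambda^{-l/2}\big(e^{i\lambda^la}-1\big).$$

Let $\Delta=|a-b|>0$. The diagonal terms of $|\Psi(a)-\Psi(b)|^2$ add up to $\Delta$ within $\zeta\Delta/2$. The other terms are bounded by a constant times

$$\Delta\sum_{|l-l'|\ge N}\big(f(\lambda^l\Delta)f(\lambda^{l'}\Delta)\big)^{1/2}.$$

We have $f(\lambda^l\Delta)\le4\lambda^{1-|l-l_0|}$ for some integer $l_0=l_0(\Delta)$. So the last sum tends to zero as $N\to\infty$, uniformly in $\Delta$. ∎

## 3. Curves driven by Cantor measures

From now on $q=384$ and $k=q+3$. Thus $k$ is odd. This section proves the following statement.

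**Proposition 3.1** *For every $\eta>0$ there exist a finite-dimensional space $\mathcal F\subset C([0,2])$, a dense sequence of distinct points $c_j\in\,]0,2[$, a summable sequence $\rho_j>0$ and continuous curves $[0,2]\ni c\mapsto Y_j^c\in\mathcal F$ with the following properties for $a,c\in[0,2]$.*

*i) $Y_j^0=0$, $\ Y_j^c=Y_j^{c_j}$ for $c\ge c_j$, and $\rho_j^{-3}\max_c\|Y_j^c\|_\infty\to0$.*

*ii) If $a\le c$ or $a\le c_j$, then $Y_j^c(a)\le Y_j^a(a)$, with equality only if $Y_j^c=Y_j^a$.*

*iii) If $c<a$ and $1\le w_j\le2$ for all $j$, then $\ \sum_jw_j\big(Y_j^c(a)-Y_j^a(a)\big)\ge(a-c)^k$.*

*iv) If $a<c$, then $\ \sum_j\big(Y_j^a(a)-Y_j^c(a)\big)\le\eta\,(c-a)^k$.*

Property ii) says that each curve satisfies a maximum condition until it stops at $c_j$. By iii), their sum violates that condition on every interval.

Set $\delta_n=2^{-4^{n+2}}$ for $n\ge0$, so that $\delta_{n+1}=\delta_n^4$. For $n\ge3$ set $S_n=1/\delta_{n-3}$. Then

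$$S_n^{-q}=\delta_n^6,\qquad S_n\delta_{n-2}=\delta_{n-3}^3 .$$

The *nodes* of generation $n\ge3$ are the points of $\delta_n(\mathbf Z+\frac12)$. To each node $x$ we attach the *block*

$$\Big\{x+\sum_{m>n}\epsilon_m\delta_m:\ \epsilon_m\in\{0,1\}\Big\}\subset[x,x+2\delta_{n+1}],$$

equipped with the fair coin-tossing measure multiplied by $\delta_n^7$. Let $K_n$ be the union of these blocks and $\mu_n$ the sum of their measures. The measure $\mu_n$ is nonatomic and $\delta_n$-periodic, with mean density $S_n^{-q}$. For $n<n'$ we have $K_n\subset\delta_{n'}\mathbf Z+[0,2\delta_{n'+1}]$, whence

$$\operatorname{dist}(K_n,K_{n'})\ge\delta_{n'}/4 . \tag{4}$$

Let $O_n$ be the union of the sets $K_{n'}$ with $3\le n'<n$ and $n'\equiv n \pmod 5$. Choose an $S_n$-Lipschitz function $\chi_n:\mathbf R\to[0,1]$ that vanishes where $\operatorname{dist}(\cdot,O_n)\le\delta_{n-3}$ and equals $1$ where this distance is at least $2\delta_{n-3}$. If $O_n$ is empty, take $\chi_n=1$.

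Put $\phi_n=0$ for $n<3$. For $n\ge3$ let $\phi_n$ be the continuous function that takes the constant value

$$\phi_{n-5}(x)+S_n\chi_n(x)\operatorname{dist}(x,2\delta_{n-2}\mathbf Z) \tag{5}$$

on $[x-\delta_n/4,x+\delta_n/4]$ for each node $x$ of generation $n$, and is affine between these intervals. By induction,

$$\operatorname{Lip}\phi_{n-5}\le S_n^{1/2},\qquad\operatorname{Lip}\phi_n\le5S_n,\qquad\|\phi_n-\phi_{n-5}\|_\infty\le2\delta_{n-3}^3 . \tag{6}$$

Indeed, (5) is $\frac52S_n$-Lipschitz in $x$, the interpolation at most doubles this constant, and $5S_n\le S_{n+5}^{1/2}$. The last bound holds because $\phi_n(a)$ is a convex combination of values (5) at nodes within $\delta_n$ of $a$.

The uniform limit $\Phi_n=\lim_{l\to\infty}\phi_{n+5l}$ is continuous, depends only on $n$ modulo $5$, and satisfies

$$\|\Phi_n-\phi_{n-5}\|_\infty\le3\delta_{n-3}^3 . \tag{7}$$

For an interval $I$ write

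$$Q(a,I)=\sum_{n\ge3}\int_I|\Phi_n(a)-\Phi_n(b)|^q\,d\mu_n(b).$$

**Lemma 3.1**

*a) If $b\in K_n$, then $\Phi_n(b)=\phi_n(b)$, and $|\Phi_n(a)-\Phi_n(b)|\le|a-b|^2$ whenever $|a-b|\le\delta_n/8$.*

*b) If $J$ is a dyadic interval with $|J|\le\delta_2$, then $Q(a,J)\ge\frac12\,8^{-q}|J|^{q+1}$ for all $a\in\mathbf R$.*

*c) There is a constant $C_0$ such that $Q(a,I)\le C_0|I|^{q+1}$ whenever $a\in I$ and $|I|\le1$.*

*Proof.* a) Put $r_n=\delta_n/8$, and $r_m=\delta_{m-3}/2$ for $m=n+5,n+10,\dots$ We claim that $\phi_m\equiv\phi_n(b)$ on $[b-r_m,b+r_m]$. This is clear for $m=n$. For $m>n$, the nodes $x$ that determine $\phi_m$ on this interval satisfy $|x-b|\le\delta_{m-3}\le r_{m-5}$. At these nodes $\chi_m(x)=0$ and, by induction, $\phi_{m-5}(x)=\phi_n(b)$. The claim follows, and so does $\Phi_n(b)=\phi_n(b)$.

If $r_m<|a-b|\le r_{m-5}$, then (7) gives

$$|\Phi_n(a)-\Phi_n(b)|=|\Phi_m(a)-\phi_{m-5}(a)|\le24r_m^3\le|a-b|^2 .$$

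b) Choose $m\ge2$ with $\delta_{m+1}<|J|\le\delta_m$. For at least one $n\in\{m+1,m+2\}$ we have $\chi_n=1$ on $J$. Otherwise two sets $K_{n'}$, $K_{n''}$ with distinct indices $n',n''\le m-3$ would be at distance at most

$$2\delta_{m-2}+2\delta_{m-1}+\delta_m<\delta_{m-3}/4,$$

contrary to (4).

Fix such an $n$. Since $J$ is dyadic and $|J|\le\delta_{n-2}$, the distance function in (5) has constant slope $\pm1$ on $J$. The number $h=|J|/2$ is a multiple of $\delta_n$. By a), (5) and (6), every $b\in K_n$ in the left half of $J$ satisfies

$$|\Phi_n(b+h)-\Phi_n(b)|\ge S_nh/2 .$$

So one of these two values differs from $\Phi_n(a)$ by at least $S_nh/4$. The measure $\mu_n$ is invariant under translation by $h$ and gives mass $hS_n^{-q}$ to the left half of $J$. Hence $Q(a,J)\ge h(h/4)^q$.

c) Let $\Delta=|I|$. We have $\mu_n(I)\le\delta_n^6(\Delta+\delta_n)$. By a), the generations with $\delta_n\ge8\Delta$ contribute at most $\Delta^{2q}$ in total.

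For the remaining generations, $\mu_n(I)\le9\Delta S_n^{-q}$. Comparing $\Phi_n$ with $\phi_n$ and with $\phi_{n-5}$, we see that its oscillation on $I$ is bounded by each of the numbers

$$5S_n\Delta+6\delta_{n+2}^3\le6S_n\Delta,\qquad S_n^{1/2}\Delta+6\delta_{n-3}^3 .$$

We use the first bound for the first three remaining generations. For all later ones $\delta_{n-3}<8\Delta$, so the second bound is at most $2S_n^{1/2}\Delta$. The total is at most

$$9\Delta^{q+1}\Big(3\cdot6^q+2^q\sum_nS_n^{-q/2}\Big).\qquad∎$$

*Proof of Proposition 3.1.* Let $\alpha_0=\frac12\,8^{-2q-2}$, and fix $N\ge3$ such that $\ell=\delta_N\le\alpha_0/20$. We first work on $[0,\ell]$.

The blocks meeting this interval lie in its interior and have generation $n\ge N$. There are $\ell/\delta_n$ of them in generation $n$. Enumerate them as $Z_j$, with generations $n_j$, and put $c_j=\max Z_j$ and $\rho_j=\delta_{n_j}^2$. The points $c_j$ are distinct and dense, $\sum\rho_j<\infty$, and the blocks have total mass at most $\ell$.

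Take $\Psi$ from Lemma 2.2, with $\zeta$ to be chosen, and set

$$\kappa(a,b)=\big(|\Psi(a)-\Psi(b)|^2+a-b\big)^2+\zeta^2(a-b)^2 .$$

Then

$$1\le\frac{\kappa(a,b)}{(a-b)^2}\le10\quad\text{if }a>b,\qquad 0<\frac{\kappa(a,b)}{(a-b)^2}\le2\zeta^2\quad\text{if }a<b. \tag{8}$$

Define

$$Y_j^c(a)=\int_{Z_j\cap[0,c]}\kappa(a,b)\Big[(a-b)^{q+1}-\big(\Phi_{n_j}(a)-\Phi_{n_j}(b)\big)^q\Big]d\mu_{n_j}(b).$$

These functions are polynomials of bounded degree in $a$, the coordinates of $\Psi(a)$ and the five functions $\Phi_n(a)$. So they lie in a finite-dimensional space. They are continuous in $c$ because the measures are nonatomic. They are $O(\delta_{n_j}^7)$, which gives i).

For $b\in Z_j$ the integrand is negative when $a<b$. By Lemma 3.1 a), it is positive when $b<a\le c_j$. This proves the inequality in ii). Equality forces the part of $Z_j$ between $a$ and $c$ to have measure zero, and then $Y_j^c=Y_j^a$.

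Let $\Delta=|a-c|$. If $c<a$, the left half of $[c,a]$ contains a dyadic interval $J$ with $|J|\ge\Delta/8$. By (8) and Lemma 3.1 b), the sum in iii) is at least

$$(\Delta/2)^2Q(a,J)-20\ell\Delta^k\ge(2\alpha_0-20\ell)\Delta^k\ge\alpha_0\Delta^k .$$

If $a<c$, then by (8) and Lemma 3.1 c) the sum in iv) is at most $2\zeta^2(1+C_0)\Delta^k$. Choose $\zeta$ with $2\zeta^2(1+C_0)\le\eta\alpha_0$.

Finally, dilate $[0,\ell]$ onto $[0,2]$ and multiply all the functions by $\alpha_0^{-1}(2/\ell)^k$. ∎

## 4. An envelope of optimal trajectories

States and controls will be functions of two variables $(a,r)$. The maximum principle at time $s$, for a trajectory arriving at time $c$, will amount to maximizing $u(c,s)$ over $U$. We first construct the controls and then fit the set $U$ around them.

### 4.1. The staircase

Apply Proposition 3.1 with $\eta=3^{-k}/k$. Multiply the numbers $\rho_j$ by a small constant, so that $t_1=-1+\sum\rho_j$ is negative and $|t_1|^{k-1}\ge1/2$. In particular, $t_1<-3/4$. Put

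$$s_j=-1+\sum_{c_i<c_j}\rho_i,\qquad I_j=\,]s_j,s_j+\rho_j[,\qquad\tau(s)=\sup\big(\{0\}\cup\{c_j:s_j\le s\}\big)$$

for $s\in[-1,1]$. The intervals $I_j$ are disjoint and cover $[-1,t_1]$ up to a null set. The function $\tau$ is nondecreasing, vanishes at $-1$, equals $c_j$ on $I_j$ and equals $2$ on $[t_1,1]$. Its range is dense in $[0,2]$, so it is continuous.

Extend $\tau$ to $\mathbf R$ by $\tau(s+2)=\tau(s)+2$. Then $3/4\le\tau(s)-s\le3$. Set

$$D=\{(a,r)\in\mathbf R^2:\ r\le a\le\tau(r)\}.$$

Let $\beta$ and $\gamma$ be smooth nonnegative functions of integral $1$, supported in $]0,1[$ and $]-\frac34,-\frac14[$ respectively. Put $\beta_j(s)=\rho_j^{-1}\beta((s-s_j)/\rho_j)$. The Gram matrix of $1,s,\dots,s^{k-1}$ for the weight $\gamma$ is invertible. Hence some product $\tilde\gamma$ of $\gamma$ with a polynomial satisfies

$$\int\tilde\gamma(s)(y-s)^{k-1}ds=1\qquad\text{for all }y\in\mathbf R . \tag{9}$$

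Set $Y_j^c(a)=Y_j^c(0)$ for $a<0$. For $a\in[-2,2]$, $c\in[0,2]$ and $s\in\mathbf R$ define

$$P_j(a)=\int\beta_j(t)(a-t)^{k-1}dt,\qquad P(a)=\int\gamma(t)(a-t)^{k-1}dt>0,$$

$$W^c(a)=-\frac1{P(a)}\Big(\int_0^c(a-t)^{k-1}dt+\sum_jP_j(a)Y_j^c(a)\Big),$$

$$h_c(a,s)=\sum_j\beta_j(s)Y_j^c(a)+\gamma(s)W^c(a).$$

The terms of the last series have disjoint supports. By Proposition 3.1 i), it converges uniformly together with its first two derivatives in $s$. Thus $h_c$, $\partial_sh_c$ and $\partial_s^2h_c$ are continuous in $(c,a,s)$. As functions of $a$, they lie in a fixed finite-dimensional space. Moreover $h_0=0$, the function $h_c$ vanishes unless $-1<s<-1/4$, and

$$\int_0^c(a-t)^{k-1}dt+\int(a-t)^{k-1}h_c(a,t)\,dt=0 . \tag{10}$$

Write $\Lambda(a,c)=\big|\int_{a^+}^c(a-t)^{k-1}dt\big|$.

**Lemma 4.1** *There is $\alpha>0$ such that, for $c\in[0,2]$ and $(a,r)\in D$ with $|r|\le1$,*

$$h_c(a,r)\le h_{a^+}(a,r)-\alpha\gamma(r)\Lambda(a,c).$$

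*Proof.* If $\beta_j(r)>0$, then $a^+\le c_j$, and Proposition 3.1 ii) gives $Y_j^c(a)\le Y_j^{a^+}(a)$. It therefore suffices to show that

$$P(a)\big(W^{a^+}(a)-W^c(a)\big)=\int_{a^+}^c(a-t)^{k-1}dt+\sum_jP_j(a)\big(Y_j^c(a^+)-Y_j^{a^+}(a^+)\big)$$

is at least $\Lambda/2$.

If $c<a$, then $P_j(a)=(a-t_1)^{k-1}w_j$ with $1\le w_j\le2$, by the choice of $t_1$. By iii), the expression is at least $(\frac12-\frac1k)(a-c)^k\ge\Lambda/2$.

If $c\ge a^+$, all terms of the sum are nonpositive and $P_j(a)\le3^{k-1}$. Also $\Lambda\ge(c-a^+)^k/k$. By iv), the expression is at least $\Lambda-3^{k-1}\eta(c-a^+)^k\ge2\Lambda/3$. ∎

### 4.2. The controls

Let $\mathcal E$ be the linear span of the functions

$$f(a)(a-r)^i,\qquad f(a)(a-r)^i\cos\frac{\pi r}4,\qquad f(a)(a-r)^i\sin\frac{\pi r}4$$

on $\mathbf R^2$, where $i\ge0$ is an integer and $f$ is continuous and $8$-periodic. Define operators on $\mathcal E$ by

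$$Au=-\partial_ru,\qquad Bu=(a-r)^{k-1}u,\qquad(\Theta u)(a,r)=u(a-2,r-2).$$

The operator $\Theta$ commutes with $A$ and $B$, and $\Theta^4$ is the identity. Every finite-dimensional subspace of $\mathcal E$ lies in a finite-dimensional $A$-invariant one. On such a subspace the spectrum of $A$ is contained in $\{0,\pm i\pi/4\}$, and $(e^{sA}u)(a,r)=u(a,r-s)$.

Extend $h_c$ to an $8$-periodic function of $a$ by affine interpolation on $[2,6]$. Let $g$ be a continuous $8$-periodic function equal to $(a^+)^{k-1}$ on $[-4,2]$. Put

$$\omega(y)=1-\cos\frac{\pi y}4,\qquad\sigma(y)=\frac4\pi\sin\frac{\pi y}4 .$$

A number $M>0$ and an integer $\nu\ge0$ will be chosen below. For $|s|\le1$ set

$$b_s(a,r)=1-M(a-r+4)^\nu\omega(r-s)-\tilde\gamma(s)g(a)\sigma(r-s).$$

Since $b_1=\Theta b_{-1}$, the rule $b_{s+2}=\Theta b_s$ extends $b_s$ continuously to all real $s$. For $c\in[0,2]$ and $s\in[-1,2]$ define

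$$v_{c,s}(a,r)=b_s(a,r)+h_c(a,s)+\partial_sh_c(a,s)\,\sigma(r-s),$$

$$\bar x=\int_{-1}^0e^{-tA}Bb_t\,dt,\qquad E_c=\int_{-1}^ce^{-tA}Bv_{c,t}\,dt-\bar x,\qquad u_{c,s}=v_{c,s}-\tilde\gamma(s)e^{sA}E_c .$$

The map $(c,s)\mapsto u_{c,s}$ is continuous, with values in a finite-dimensional subspace of $\mathcal E$. We have $u_{c,s}=b_s$ if $c=0$, if $s=-1$, or if $s\ge-1/4$. The operator $e^{-sA}Be^{sA}$ is multiplication by $(a-r-s)^{k-1}$, so (9) yields

$$\int_{-1}^ce^{-sA}Bu_{c,s}\,ds=\bar x\qquad\text{for all }c\in[0,2]. \tag{11}$$

Consider the compact $\Theta$-invariant set

$$\Gamma=\{\Theta^iu_{c,s}:\ 0\le i\le3,\ 0\le c\le2,\ |s|\le1\}.$$

Define $H$ on $D$ by $H(a,r)=1+h_{a^+}(a,r)$ for $|r|\le1$ and $H(a+2,r+2)=H(a,r)$. This function is continuous. Lemma 4.1 with $c=0$ gives $H\ge1$.

**Proposition 4.1** *For suitable $\nu$ and $M$ the following holds. For every $(a,r)\in D$, the functional $u\mapsto u(a,r)$ has maximum $H(a,r)$ on $\Gamma$ and attains it at exactly one point. If $|r|\le1$, this point is $u_{a^+,r}$.*

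*Proof.* Let $(a,r)\in D$, $c\in[0,2]$, $|s|\le1$ and $y=r-s$. Separating the terms that contain $M$, we obtain $u_{c,s}(a,r)=L-M\Omega$, where

$$\Omega=\omega(y)\Big[(a-r+4)^\nu-\tilde\gamma(s)\int_0^c(a-r+s-t)^{k-1}(a-r+4+s-t)^\nu dt\Big],$$

$$L=1+h_c(a,s)+\partial_sh_c(a,s)\sigma(y)-\tilde\gamma(s)R_c(a,y),$$

$$\begin{aligned}R_c(a,y)={}&g(a)\sigma(y)+\int_0^c(a-y-t)^{k-1}\big[1-\tilde\gamma(t-2)g(a-2)\sigma(y)\big]dt\\&+\int(a-y-t)^{k-1}\big[h_c(a,t)+\partial_th_c(a,t)\sigma(y)\big]dt .\end{aligned}$$

Note that $L$ depends neither on $M$ nor on $\nu$.

*Step 1: a lower bound for $\Omega$.* We have $4\le a-r+4\le7$. If $\tilde\gamma(s)\ne0$ and $t\in[0,2]$, then $1/4\le t-s\le3$. Hence

$$|a-r+s-t|\le3,\qquad0\le a-r+4+s-t\le\tfrac{27}{28}(a-r+4).$$

So we may fix $\nu$ so large that in all cases

$$\Omega\ge\omega(y)/2 . \tag{12}$$

*Step 2: an upper bound for $L$.* We show that for some constant $K$,

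$$L\le H(a,r)+K\omega(y). \tag{13}$$

Both sides are invariant under $(a,r)\mapsto(a+8,r+8)$, so we may assume $|y|\le4$. For $1\le|y|\le4$, (13) follows from the boundedness of $L$. For $s\ge-1/4$ we have $L=1\le H$. In the remaining case $r\in[-2,1]$ and $a\in[-2,2]$.

For such $a$ we have $g(a-2)=0$, and (10) gives $R_c(a,0)=0$. The derivative at $y=0$ of the last integral in $R_c$ is $\int\partial_t[(a-t)^{k-1}h_c(a,t)]\,dt=0$. Therefore

$$\partial_yR_c(a,0)=(a^+)^{k-1}+(a-c)^{k-1}-a^{k-1}=-(k-1)\int_{a^+}^c(a-t)^{k-2}dt .$$

Since $2k-4\ge k-1$, the Cauchy–Schwarz inequality gives

$$|\partial_yR_c(a,0)|\le C|c-a^+|^{1/2}\Lambda(a,c)^{1/2}. \tag{14}$$

Also $|\tilde\gamma(s)|\le C\gamma(s)\le C'(\gamma(r)+|y|)$. Apply Taylor's formula to $h_c(a,\cdot)$, $\sigma$ and $R_c(a,\cdot)$. For $|a|\le2$ and $|y|\le2$ we get

$$\begin{aligned}L&\le1+h_c(a,r)+C_1\gamma(r)|y|\Lambda(a,c)^{1/2}+C_1y^2\\&\le1+h_c(a,r)+\alpha\gamma(r)\Lambda(a,c)+K\omega(y),\end{aligned} \tag{15}$$

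where the second line holds as soon as $K$ exceeds a fixed multiple of $C_1+C_1^2$. If $r\ge-1$, Lemma 4.1 now gives (13). If $r<-1$, then $h_c(a,r)=\gamma(r)=0$, and (13) follows from $H\ge1$.

*Step 3: the case of equality.* Fix $M>2K$. By (12) and (13), $u_{c,s}(a,r)\le H(a,r)$, with strict inequality unless $r-s\in8\mathbf Z$.

For $r=s$ we have $u_{c,s}(a,s)=1+h_c(a,s)$, which equals $H(a,s)$ when $c=a^+$. Suppose that it equals $H(a,s)$ for some $c$. If $\gamma(s)>0$, Lemma 4.1 gives $c=a^+$. If $\gamma(s)=0$, then $\gamma'(s)=\tilde\gamma(s)=0$. For each $j$, either $\beta_j(s)=\beta_j'(s)=0$, or $\beta_j(s)>0$ and $Y_j^c=Y_j^{a^+}$ by Proposition 3.1 ii). In all cases $u_{c,s}=u_{a^+,s}$.

By the invariance of $D$ and $H$, we also have $(\Theta^iu_{c,s})(a,r)\le H(a,r)$, and equality requires $r-s-2i\in8\mathbf Z$. If $|r|<1$, this forces $i=0$ and $s=r$, the case just treated. If $r=\pm1$, it forces $s=\pm1$, and then $\Theta^iu_{c,s}=b_r=u_{a^+,r}$. The other values of $r$ follow by applying $\Theta$. ∎

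### 4.3. The system and the envelope

Let $\mathcal V$ be the span of $\Gamma$ and the constant function $1$. Let $\mathcal X$ be the smallest $A$-invariant subspace of $\mathcal E$ containing $B\mathcal V$. Both are finite-dimensional, and we identify them with $\mathbf R^{d'}$ and $\mathbf R^d$. The pair $(A,B)$ is controllable by the definition of $\mathcal X$, and $B$ is injective.

The functionals $u\mapsto u(a,r)/H(a,r)$ with $(a,r)\in D$ form a compact set $\Xi$, by periodicity. Lemma 2.1, with $\theta$ large, provides a strictly convex control set $U\subset\mathcal V$. Then (2) holds and $T$ is finite everywhere.

For $c\in\mathbf R$ let $p_c$ be the functional $x\mapsto x(c,0)$ on $\mathcal X$. We have

$$\langle p_c,e^{-sA}Bu\rangle=(c-s)^{k-1}u(c,s).$$

For $s<c$ this functional of $u$ is nonzero, since $1\in\mathcal V$. Let $\bar u_c$ and $x_c$ be the control and the optimal trajectory given by Proposition 2.1.

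If $(c,s)\in D$ and $s<c$, then $\bar u_c(s)$ is the maximizer found in Proposition 4.1. For such pairs we therefore have

$$\bar u_{c+2}(s+2)=\Theta\bar u_c(s),\qquad\text{and}\qquad\bar u_c(s)=u_{c,s}\ \text{ if }0\le c\le2,\ s\ge-1 . \tag{16}$$

When $s\ge1$, the second identity holds because $(c-2)^+=0$ and $\Theta u_{0,s-2}=b_s=u_{c,s}$.

**Proposition 4.2** *The arc $z(t)=x_{\tau(t)}(t)$ is an $8$-periodic $C^1$ trajectory of (1). For every $t\in\mathbf R$, with $c=\tau(t)$,*

$$z'(t)=x_c'(t),\qquad T(z(t))=\tau(t)-t\ge3/4 .$$

*Proof.* We have

$$z(t)=-\int_t^{\tau(t)}e^{(t-s)A}B\bar u_{\tau(t)}(s)\,ds,$$

and $(\tau(t),s)\in D$ for $t\le s\le\tau(t)$. By (16), $z(t+2)=\Theta z(t)$. Hence $z$ is $8$-periodic.

We claim that $u_{\tau(t),s}=u_{\tau(s),s}$ for $-1\le s\le t\le1$. If $s\ge t_1$, then $\tau(t)=\tau(s)=2$. If $s<t_1$ lies in no $I_j$, then $u_{c,s}=b_s$ for all $c$. If $s\in I_j$, then $u_{c,s}$ depends on $c$ only through $Y_j^c$, which is constant for $c\ge c_j=\tau(s)$. This proves the claim.

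From (11) and (16) we now obtain, for $|t|\le1$,

$$e^{-tA}z(t)=-\bar x+\int_{-1}^te^{-sA}Bu_{\tau(s),s}\,ds .$$

The integrand is continuous. Thus $z$ is $C^1$ on $[-1,1]$ and satisfies $z'(t)=Az(t)+B\bar u_{\tau(t)}(t)$ there. Applying $\Theta$ extends this to $\mathbf R$. The formula for $T$ comes from Proposition 2.1. ∎

## 5. Optimal synthesis

**Theorem 5.1** *There is a system (1) satisfying (2), with $U$ strictly convex and $T$ finite and continuous on $\mathbf R^d$, that has a periodic $C^1$ trajectory $z:\mathbf R\to\mathbf R^d\setminus\{0\}$ with the following property. If $G$ is complete for Carathéodory solutions, then $z$ is a Carathéodory solution of (3). If $G$ is complete for contingent solutions, then $z$ is a contingent solution of (3).*

*In particular, there is no optimal synthesis in either sense.*

*Proof.* Take the system and the arc $z$ of Section 4.3, and let $G$ be complete. By the uniqueness in Proposition 2.1, $x_c|_{[t_0,c]}$ solves (3) for all $t_0<c$.

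The function $\tau$ is constant on each of countably many open intervals that cover $\mathbf R$ up to a null set. On each of them $z$ coincides with one of the arcs $x_c$. This proves the statement for Carathéodory solutions.

For contingent solutions, fix $t$, put $c=\tau(t)$ and choose $t_0<t$. The arc $x_c$ is differentiable at the interior time $t$. By Proposition 4.2,

$$z'(t)=x_c'(t)\in G(t,x_c(t))=G(t,z(t)).$$

Finally, $z$ is not optimal, since $t+T(z(t))=\tau(t)$ is not constant. ∎

**Remark 5.1** The same system gives a Mayer problem without optimal synthesis. On $[-1,t_1]$ take the terminal cost $T$, which is continuous and has convex sublevel sets. The value function is $V(t,x)=(T(x)+t-t_1)^+$. For $c\in[0,2]$ the arcs $x_c$ are again uniquely optimal, so the preceding proof applies.

Since $V$ is constant along each $x_c$, every $(p_t,p_x)\in\partial_+V(t,z(t))$ with $-1<t<t_1$ satisfies $p_t+\langle p_x,z'(t)\rangle=0$. So the non-optimal arc $z$ solves the superdifferential inclusion of Frankowska (2005) at every interior time. The nonemptiness of $\partial_+V$ along the trajectory, assumed in her Theorem 4.2 and used in the proof of her Theorem 4.4, therefore cannot simply be omitted.

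If periodicity is not required, the control set can be taken symmetric and nearly round.

**Theorem 5.2** *For every $\theta>1$ there is a system (1) satisfying (2), with $T$ finite everywhere, $U$ strictly convex and*

$$U=-U,\qquad\theta^{-1}\mathbb B\subset U\subset\theta\mathbb B,$$

*that has no optimal synthesis, for either notion of solution.*

*Proof.* Use the formulas of Section 4.2 with $M=1$ and $\nu=0$. Restrict all functions of $(a,r)$ to $[0,\varepsilon]\times\mathbf R$, where $\varepsilon>0$ is small. This is compatible with $A$, $B$ and (11). Put

$$\Gamma_\varepsilon=\{\pm u_{c,s}:0\le c\le\varepsilon,\ -1\le s\le\varepsilon\},\qquad D_\varepsilon=\{(a,r)\in D:0\le a\le\varepsilon,\ r\ge-1\}.$$

Since $u_{0,s}(0,r)=\cos\frac\pi4(r-s)$, continuity gives

$$u_{c,s}(a,r)=\cos\tfrac\pi4(r-s)+o(1)\qquad(\varepsilon\to0), \tag{17}$$

uniformly for these $(c,s)$ and for $(a,r)\in[0,\varepsilon]\times[-2,2]$.

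Consider the proof of Proposition 4.1 on $D_\varepsilon$, where $|y|\le1+\varepsilon$. Inequality (12) holds for small $\varepsilon$, because the integral in $\Omega$ is taken over $[0,c]$. The quantities $\partial_sh_c$, $\partial_s^2h_c$, $\partial_y^2R_c$ and the factor $|c-a^+|^{1/2}$ in (14) tend to zero uniformly with $\varepsilon$. So the constant $C_1$ in (15) can be taken arbitrarily small, and (13) holds with $K<1/2$.

By (17), the functions $u_{c,s}$ are positive on $D_\varepsilon$. Step 3 of that proof now shows that for $(a,r)\in D_\varepsilon$, evaluation at $(a,r)$ has maximum $H(a,r)$ on $\Gamma_\varepsilon$, attained only at $u_{a,r}$.

Let $\mathcal V$ be spanned by $\Gamma_\varepsilon$, $1$, $\cos\frac{\pi r}4$ and $\sin\frac{\pi r}4$. Its dimension $d'$ is bounded independently of $\varepsilon$. Let $\|\cdot\|$ be the supremum norm on $[0,\varepsilon]\times[-2,2]$. It is a norm on $\mathcal V$ by analyticity in $r$. John's ellipsoid theorem gives a Euclidean norm $|\cdot|_J$ with $\|u\|\le|u|_J\le\sqrt{d'}\,\|u\|$. Fix $\zeta>0$ with $1+\zeta^2<\theta^2$, and define

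$$|u|^2=u(0,0)^2+u(0,2)^2+\zeta^{-2}\Big|u-u(0,0)\cos\frac{\pi r}4-u(0,2)\sin\frac{\pi r}4\Big|_J^2 .$$

For this Euclidean norm, evaluations at points of $D_\varepsilon$ have norm at most $\sqrt{1+\zeta^2}<\theta$. By (17), the elements of $\Gamma_\varepsilon$ have norm $1+o(1)$. Since $H\ge1$, Lemma 2.1 applies with the given $\theta$ when $\varepsilon$ is small. Replace the resulting set $U$ by $U\cap(-U)$, which keeps all its properties.

Define $\mathcal X$ and, for $c\in[0,\varepsilon]$, the arcs $x_c$ as in Section 4.3. Choose $t_\varepsilon$ with $\tau(t_\varepsilon)=\varepsilon$. The proofs of Proposition 4.2 and Theorem 5.1 show that $z(t)=x_{\tau(t)}(t)$ solves every complete inclusion on $[-1,t_\varepsilon]$. Along this arc, $t+T(z(t))$ increases from $0$ to $\varepsilon$. ∎

For Carathéodory solutions, this failure cannot occur with the Euclidean ball itself, nor with any other subanalytic control set. The proof follows the stratification idea of Brunovský (1978).

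**Theorem 5.3** *Assume (2) and that $U$ is subanalytic. There is a time-independent map $G(x)\subset Ax+BU$, with convex compact and possibly empty values, whose Carathéodory solutions in $\mathcal R$ are exactly the optimal trajectories.*

*Proof.* By convexity, $T(x)\le t$ if and only if

$$-\langle p,x\rangle\le\int_0^t\max_{u\in U}\langle p,e^{-sA}Bu\rangle\,ds\qquad\text{whenever }|p|=1 .$$

For bounded $t$, the right-hand side is the area of the fibre over $(t,p)$ of a bounded subanalytic set. Such areas are polynomials in globally subanalytic functions and their logarithms (Comte, Lion and Rolin, 2000). Hence the restriction of $T$ to each set $\{N-1\le T<N\}$ is definable in the o-minimal structure $\mathbf R_{\mathrm{an,exp}}$.

By $C^1$ cell decomposition (van den Dries and Miller, 1996), $\mathcal R$ is a countable disjoint union of $C^1$ submanifolds $\mathcal M_i$ such that $T_i=T|_{\mathcal M_i}$ is $C^1$. For $x\in\mathcal M_i$ put

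$$G(x)=\{v\in Ax+BU:\ v\text{ is tangent to }\mathcal M_i\text{ at }x,\ \ dT_i(x)v=-1\}.$$

These sets are convex and compact, and every solution of (3) is a trajectory of (1).

Let $z$ be any trajectory in $\mathcal R$ on a compact interval. The function $\psi(t)=t+T(z(t))$ is continuous and nondecreasing. Each $T_i$ is locally the restriction of a $C^1$ function, so $\psi$ maps null sets to null sets. Hence $\psi$ is absolutely continuous.

For almost every $t$, both $z$ and $\psi$ are differentiable at $t$, and $t$ is not isolated in the set $z^{-1}(\mathcal M_i)$ that contains it. At such a time, $z'(t)$ is tangent to $\mathcal M_i$ and

$$\psi'(t)=1+dT_i(z(t))z'(t).$$

Therefore $\psi$ is constant if and only if $z'(t)\in G(z(t))$ almost everywhere. ∎
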